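# The Price of Voting: A Lower Bound for Private Aggregation of Arbitrarily Trained Teachers under Label Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

PATE learns from sensitive data by letting teachers, trained on disjoint samples, vote on a student's queries. Its best known analyses need about $d^{3/2}$ private examples for a class of VC dimension $d$, whereas other private learners need about $d$. One might hope to close the gap with better teachers, a better aggregator, a more economical student, or a sharper privacy accountant.

We show that under label noise the gap belongs to the voting architecture. We consider all protocols with polynomially many votes of logarithmic length and an aggregator that keeps no secret state between queries. The transcript must hide an arbitrary change of one teacher, with $\delta$ of order $1/n^2$ for $n$ examples. Suppose the best classifier may have error $\eta$ and the goal is excess error $\alpha=O(\eta)$. Then, in the worst case, every such protocol needs $\tilde\Omega(d^{3/2}\eta/(\alpha^2\varepsilon))$ examples. This holds for teachers of any sizes and any design, with unlimited unlabeled public data, and for data-dependent privacy guarantees. When $\eta$ is a small constant multiple of $\alpha$, the original PATE attains the bound for every VC class, up to logarithmic factors. The noise-free case remains open.

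## 1 Introduction

A private learning method is most useful when its components can be improved independently. Private Aggregation of Teacher Ensembles (PATE), due to Papernot et al. (2017), has this quality. Teachers are trained on disjoint data, an aggregator publishes a noisy summary of their votes, and a student learns from these summaries and from unlabeled public data. The privacy analysis lets one example change one teacher arbitrarily, so any training algorithm may be used.

Later work has improved the aggregator, the student and the accountant. Nevertheless, the sample bounds for PATE grow as $d^{3/2}$ (Bassily et al., 2018; Liu et al., 2021): about $\sqrt d$ teachers each receive enough data to learn the task alone. The exponential mechanism learns any class of size $2^d$ from a sample linear in $d$ (Kasiviswanathan et al., 2011). We ask whether any redesign of PATE's components can do the same.

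Standard fingerprinting arguments do not settle this. For teachers with $m_1,\dots,m_K$ examples, they give bounds of the form $\sum_i\sqrt{m_i}\gtrsim d$, which $d$ teachers with one example each already satisfy. One must also show that small teachers cannot help. A single hard parity does not achieve this, since a few large teachers can announce it and leave the rest to small ones.

Our construction hides many parities, each with its own noise level. A parity must become public when its labels are reliable, and it cannot become public when they are pure noise. We show that small teachers have almost no effect on this transition, so large teachers must pay for it.

Our contributions are the following:

- We prove that voting protocols, as defined in Section 2, need
$$\tilde\Omega\left(\frac{d(\eta+\alpha)}{\alpha^2}\cdot\frac1\varepsilon\sqrt{\frac{d\eta}{\eta+\alpha}}\right)$$
examples in the worst case. This assumes that the protocol has polynomial size, that $\delta\le10^{-4}/n^2$, and that the quantity under the root is at least polylogarithmic. The first factor is the non-private sample size, and the second is the price of voting. To our knowledge, no bound superlinear in $d$ was known for freely designed teachers.
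- The bound needs privacy only on typical samples. It therefore also limits what can be gained from strong consensus among teachers.
- We check that the bound is tight up to logarithms on our hard distributions. For all VC classes, it is tight in $d$, $\alpha$ and $\varepsilon$ when $\eta=\alpha/400$, and tight in $d$ and $\varepsilon$ under unrestricted noise.

## 2 Private learning by voting

This section defines the protocols to which the lower bound applies. Labels lie in $\{\pm1\}$. For a class $\mathcal C$ and a distribution $D$, write $\mathrm{opt}=\min_{f\in\mathcal C}\mathrm{err}_D(f)$. The excess error of $f$ is $\mathrm{err}_D(f)-\mathrm{opt}$.

### 2.1 Teachers, aggregator and student

**Teachers:** Teacher $i\in[K]$ holds an independent sample $S_i\sim D^{m_i}$. The sizes $m_i\ge1$ are arbitrary but fixed in advance. Let $S=(S_1,\dots,S_K)$ and $n=\sum_i m_i$. A public seed $\omega$, independent of $S$, contains the coins of the teachers and the student, and any amount of unlabeled data.

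**Aggregation:** There are $T$ rounds. Let $\pi_t=(\omega,o_1,\dots,o_t)$ be the transcript after $t$ answers. In round $t$, teacher $i$ casts a vote $v_{i,t}(S_i,\pi_{t-1})\in[L]$, where $v_{i,t}$ is any function. The aggregator sees $\pi_{t-1}$ and the $K$ current votes. Using fresh secret coins, it publishes an answer $o_t$ by any rule. We write sums over answers, which should be read as integrals if answers are continuous.

**Student:** The output is any classifier determined by $\pi_T$.

We call this a *voting protocol*. It allows active students, weighted votes, abstentions, and teachers that retrain after every answer. Votes need not be predictions, and computation is unbounded. The Laplace aggregator of Papernot et al. (2017) is a special case. So are the Gaussian, confident and interactive aggregators of Papernot et al. (2018).

### 2.2 The privacy requirement

Fix $(S,\omega)$ and let $P$ be the law of the transcript. A *replacement* substitutes, for one teacher, an arbitrary function from transcripts to votes. Let $Q$ range over the resulting transcript laws and $E$ over events, and put
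$$\delta_\varepsilon(S,\omega)=\sup_{Q,E}\,\big(P(E)-e^\varepsilon Q(E)\big)\in[0,1].$$

**Definition 1.** A voting protocol is *$(\varepsilon,\delta)$-private on $D$* if $\mathbb E\,\delta_\varepsilon(S,\omega)\le\delta$ when the examples are drawn from $D$.

PATE's worst-case guarantee implies this condition. Its data-dependent guarantee does too, in the following sense. Suppose the accountant bounds the log-moment of order $\lambda$ in round $t$ by $\beta_t(\lambda)$. Then $(P/Q)^\lambda e^{-\sum_t\beta_t(\lambda)}$ has mean at most one under $P$. Suppose further that, using eight orders, the accountant certifies $(\varepsilon,\delta')$ with probability at least $1-\delta'$. Markov's inequality then gives Definition 1 with $\delta=9\delta'$.

Some restriction on votes and memory is unavoidable. With long votes or a secret memory, one-example teachers could hand their data to the aggregator, which could run the exponential mechanism.

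## 3 Lower-bound analysis of the approach

We state the result and its construction, give five lemmas, and combine them. The lemmas are proved in Appendix A.

### 3.1 The theorem and the hard distributions

**Theorem 1.** There is an absolute constant $C$ with the following property. Let $M\ge3$, $\alpha\in(0,1/16]$, $\eta\in(0,1/2]$ and $\varepsilon\in(0,1]$. For an integer $d$, put
$$m^*=\frac{d(\eta+\alpha)}{\alpha^2},\qquad d^*=\frac{d\eta}{\eta+\alpha},$$
and assume $d^*\ge C\ln^2M$. Then there are a class $\mathcal C$ of size at most $2^d$ and an input marginal for which the following holds.

Consider a voting protocol with $n,T,L\le M$. Suppose that, on every distribution with this marginal and $\mathrm{opt}\le\eta$, it has expected excess error at most $\alpha$ and is $(\varepsilon,10^{-4}/n^2)$-private. Then
$$n\ \ge\ \frac{m^*\sqrt{d^*}}{C\,\varepsilon\ln^2M}.$$

**Parameters:** Let $w=\lceil C_0\ln^2M\rceil$, where the absolute constant $C_0$ is fixed in Section 3.4. Put
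$$N=\lfloor d/w\rfloor,\quad \kappa=\max(2\eta,16\alpha),\quad p=\frac\kappa N,\quad a=\frac{16\alpha}\kappa,\quad B=\Big\lfloor\frac{N\eta}\kappa\Big\rfloor .$$
For $C$ large enough, $1\le B\le N/2$. Let $\varphi_0=\arcsin a$, so that $\varphi_0\le2a$.

**The class:** The domain consists of a point $\star$ and $N$ blocks $\{j\}\times\mathbb F_2^w$. Write $\chi_u(x)=(-1)^{\langle u,x\rangle}$. For *keys* $c=(c_1,\dots,c_N)\in(\mathbb F_2^w)^N$, set $f_c(\star)=1$ and $f_c(j,x)=\chi_{c_j}(x)$. These functions form $\mathcal C$.

**The distributions:** Each block has mass $p$, spread uniformly. The point $\star$ has the remaining mass and label $1$. Given angles $\varphi\in[0,\varphi_0]^N$, the distribution $D_{c,\varphi}$ has
$$\mathbb E[y\mid j,x]=\theta_j\,\chi_{c_j}(x),\qquad\theta_j=\sin\varphi_j .$$
Call block $j$ *clean* if $\varphi_j=\varphi_0$. The *hard family* consists of those $D_{c,\varphi}$ with at most $B$ blocks that are not clean.

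The classifier $f_c$ is Bayes optimal and has error $\frac p2\sum_j(1-\theta_j)$. On the hard family this is at most $\eta$. Indeed, either $\kappa=2\eta$, or else $a=1$ and the error is at most $pB/2\le\eta/2$.

Let $\hat f_j(u)=\mathbb E_x[f(j,x)\chi_u(x)]$. The excess error of any classifier $f$ is at least
$$\frac p2\sum_j\theta_j\big(1-\hat f_j(c_j)\big).\tag{1}$$
Say that $f$ *finds* block $j$ if $\hat f_j(c_j)\ge1/2$.

**Scores:** Fix a teacher $i$ and a block $j$. For the teacher's $l$-th example, let $\xi_l=y_l\chi_{c_j}(x_l)$ if it lies in block $j$, and $\xi_l=0$ otherwise. For $\varphi_j<\varphi_0$, the derivative in $\varphi_j$ of the log-likelihood of $S_i$ is
$$\psi_{ij}=\sum_{l=1}^{m_i}\frac{\xi_l\cos\varphi_j}{1+\xi_l\sin\varphi_j}.$$
Within the block, $\xi_l=\pm1$ with probabilities $(1\pm\theta_j)/2$. Hence, for distinct blocks $j,j'$ that are not clean,
$$\mathbb E\psi_{ij}=0,\qquad\mathbb E\psi_{ij}^2=pm_i,\qquad\mathbb E\psi_{ij}\psi_{ij'}=0.\tag{2}$$

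### 3.2 A building block: one teacher's influence has low degree

Fix a teacher $i$, the seed, and the other samples $S_{-i}$. Given $\pi_{t-1}$, let $A_{t,v}$ be the law of $o_t$ when teacher $i$ votes $v$. Define
$$H(P,Q)=\sum_o\big(\sqrt{P(o)}-\sqrt{Q(o)}\big)^2,\qquad h_t=\max_{v,v'}H(A_{t,v},A_{t,v'}).$$
The number $h_t$ is determined by $\pi_{t-1}$ and $S_{-i}$. Put $\rho=8\ln(1/\delta)$.

**Lemma 2.** If the protocol is $(\varepsilon,\delta)$-private on $D$ with $\varepsilon\le1$, then $\Pr[h_1+\dots+h_T>\rho]\le5\delta$.

Let $\mathsf R$ be the process in which teacher $i$ votes uniformly at random, so that $o_t$ has law $R_t=\frac1L\sum_vA_{t,v}$. Set
$$b_t(v)=\frac{A_{t,v}(o_t)}{R_t(o_t)}-1,\qquad\text{so that}\qquad\sum_v|b_t(v)|\le2L .$$
For a stopping time $\nu\le T$ and a possible sample $s$ of teacher $i$, define
$$\Lambda_s(z)=\prod_{t\le\nu}\Big(1+z\,b_t\big(v_{i,t}(s,\pi_{t-1})\big)\Big)=\sum_r\Lambda_{s,r}\,z^r .$$
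Then $\Lambda_s(1)$ is the density of $\pi_\nu$, given $S_i=s$, with respect to $\mathsf R$.

**Lemma 3.** If $\sum_{t\le\nu}h_t\le\rho$ always holds, then $\mathbb E_{\mathsf R}|\Lambda_{s,r}|\le2^{-r}e^{15\rho}$ for all $s$ and $r$.

Thus the transcript essentially depends on a teacher through only a few of its votes at a time.

### 3.3 Small teachers and large teachers

Call teacher $i$ *small* if $m_i\le m_0:=w/(12a^2p)$, and *large* otherwise. Fix a block $j$ and the keys and angles of all other blocks. For a $\{0,1\}$-valued function $g$ of a small teacher's sample, put
$$\Gamma(g,c_j)=\varphi_0\sup_{0\le\varphi_j\le\varphi_0}\big|\partial_{\varphi_j}\mathbb E\,g(S_i)\big| .$$
Say that $g$ *detects* the key $c_j$ if $\Gamma(g,c_j)>2^{-w/8}$.

**Lemma 4.** Each such $g$ detects at most a $2^{-w/4}$ fraction of the keys.

Fix an integer $k$. A *pattern* available at round $t$ is a function
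$$g(s)=\mathbf 1\big[v_{i,t'}(s,\pi_{t'-1})=u_{t'}\text{ for all }t'\in I\big],$$
where teacher $i$ is small, $I\subseteq[t]$, $|I|\le k$ and $u\in[L]^I$. These functions are determined by $\pi_{t-1}$. A transcript has at most $n(TL+1)^k$ patterns.

Let $\tau$ be the first round at which an available pattern detects $c_j$, with $\tau=T+1$ if there is none. Define the event that block $j$ is *exposed* by
$$\mathcal E_j=\{\tau\le T\}\cup\{\text{the student finds block }j\}.$$
This set of transcripts depends on the keys and on the other angles, but not on $\varphi_j$. For $0<\varphi_j<\varphi_0$ we therefore have
$$\partial_{\varphi_j}\Pr[\mathcal E_j]=\sum_{i=1}^K\mathbb E[\mathbf 1_{\mathcal E_j}\psi_{ij}].\tag{3}$$

The next two lemmas bound the terms of (3). Both assume $(\varepsilon,\delta)$-privacy on $D_{c,\varphi}$ with $\varepsilon\le1$. In both, $J$ is a set of $B$ blocks whose angles lie in $(0,\varphi_0)$.

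**Lemma 5.** For every small teacher $i$ and every $j\in J$,
$$\varphi_0\big|\mathbb E[\mathbf 1_{\mathcal E_j}\psi_{ij}]\big|\le(2TL+1)^k2^{-w/8}+\varphi_0\sqrt{pm_i}\,\big(2^{-k}e^{15\rho}+\sqrt{5\delta}\big).$$

**Lemma 6.** For every teacher $i$,
$$\sum_{j\in J}\mathbb E[\mathbf 1_{\mathcal E_j}\psi_{ij}]\le2\varepsilon\sqrt{Bpm_i}+2B\sqrt{\delta pm_i}.$$

### 3.4 Proof of Theorem 1

Set $\delta=10^{-4}/n^2$ and $k=\lceil\log_2(40ne^{15\rho})\rceil$, so that $k=O(\ln M)$. Choose $C_0$ so that, whenever $n,T,L\le M$,
$$n(2TL+1)^k2^{-w/8}\le0.01.\tag{4}$$

Draw the keys uniformly, and draw a uniform set $J$ of $B$ blocks. Give the blocks in $J$ independent uniform angles in $[0,\varphi_0]$, and make all other blocks clean. Let $j$ be uniform in $J$. We compare the probability of exposure when $\varphi_j$ is reset to each of its endpoints.

**At $\varphi_j=0$:** The transcript is independent of $c_j$. By Parseval's identity, a classifier finds block $j$ for at most four values of $c_j$. Lemma 4 and (4) bound the probability of exposure by
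$$n(TL+1)^k2^{-w/4}+4\cdot2^{-w}\le0.05 .$$

**At $\varphi_j=\varphi_0$:** Condition on the keys, on $J\setminus\{j\}$ and on the angles of $J\setminus\{j\}$. The data distribution is now fixed, and $j$ is uniform among at least $N/2$ clean blocks. By (1), each clean block that is not found costs at least $pa/4=4\alpha/N$ in excess error. So at most $N/4$ clean blocks are missed in expectation, and the probability of exposure is at least $1/2$.

Integrating (3) between the endpoints gives
$$0.45\,B\ \le\ \varphi_0\,\mathbb E\sum_{j\in J}\sum_{i=1}^K\mathbf 1_{\mathcal E_j}\psi_{ij},$$
where the expectation includes the random parameters.

Apply Lemma 5 to the small teachers and Lemma 6 to the large ones. Since $\sum_i\varphi_0\sqrt{pm_i}\le2n$, the terms without $\varepsilon$ total at most
$$B\big(0.01+2n2^{-k}e^{15\rho}+2n\sqrt{5\delta}+4n\sqrt\delta\big)\le0.15\,B .$$
Using $\varphi_0\le2a$, we obtain $B/4\le4\varepsilon\sqrt B\sum_{i\text{ large}}\sqrt{a^2pm_i}$. As $a^2p=w/(12m_0)$, this yields
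$$\sum_{i:\ m_i>m_0}\sqrt{\frac{m_i}{m_0}}\ \ge\ \frac1{5\varepsilon}\sqrt{\frac Bw}.\tag{5}$$

The left side is at most $n/m_0$. Finally,
$$m_0=\frac{Nw\kappa}{3072\,\alpha^2}=\Theta(m^*),\qquad B=\Theta(d^*/w),\qquad w=\Theta(\ln^2M).$$
The theorem follows. ∎

Inequality (5) is stronger than the theorem. Teachers holding less than a constant fraction of the non-private sample size do not appear in it at all.

## 4 Evaluation of the bound

We compare Theorem 1 with explicit protocols, whose proofs are in Appendix B. Here $\varepsilon\le1$ and $\delta\le1/2$, and tildes hide logarithms of all parameters, including $1/\delta$. Part (a) below is a small extension of the realizable analyses of Bassily et al. (2018) and Liu et al. (2021). We include it to verify tightness within our model.

**Proposition 7.** PATE with Laplace noisy plurality, and with empirical risk minimization (ERM) for the teachers and the student, has expected excess error at most $\alpha$ and is $(\varepsilon,\delta)$-private in the sense of Definition 1 in each of the following cases:

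(a) on every distribution with $\mathrm{opt}\le\alpha/400$, for any class of VC dimension $d$, with $n=\tilde O(d^{3/2}/(\alpha\varepsilon))$ and $T=\tilde O(d/\alpha)$;

(b) on the hard family, with $n=\tilde O(m^*\sqrt{d^*}/\varepsilon)$ and $T\le d$.

Under unrestricted noise, a plurality of ERM teachers can be inconsistent (Liu et al., 2021). Other votes avoid this problem.

**Proposition 8.** Every class of VC dimension $d$ has a voting protocol with $L=2$, $T=O(d/\alpha^2)$ and $n=\tilde O(d^{3/2}/(\alpha^3\varepsilon))$ that is $(\varepsilon,\delta)$-private and has expected excess error at most $\alpha$ on every distribution.

The table gives the resulting sample sizes. The voting column is for polynomial-size protocols with inverse-polynomial $\delta\le10^{-4}/n^2$, in the range of Theorem 1. The last column is the standard bound for classes of size $2^d$.

| Setting | Voting protocols | Exponential mechanism |
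|---|---|---|
| Worst class, $\mathrm{opt}\le\alpha/400$ | $\tilde\Theta\big(\frac{d^{3/2}}{\alpha\varepsilon}\big)$ | $O\big(\frac d{\alpha\varepsilon}\big)$ |
| Hard family | $\tilde\Theta\big(\frac{m^*\sqrt{d^*}}\varepsilon\big)$ | $O\big(m^*+\frac d{\alpha\varepsilon}\big)$ |
| Worst class, any noise | between $\tilde\Omega\big(\frac{d^{3/2}}{\alpha^2\varepsilon}\big)$ and $\tilde O\big(\frac{d^{3/2}}{\alpha^3\varepsilon}\big)$ | $O\big(\frac d{\alpha^2}+\frac d{\alpha\varepsilon}\big)$ |

## 5 Discussion and related work

The closest results are upper bounds. Bassily et al. (2018) gave the first learning guarantees for PATE. Liu et al. (2021) obtained $\tilde O(d^{3/2}/(\alpha\varepsilon))$ in the realizable case, and the same power of $d$ under Tsybakov noise. Alon et al. (2019) showed that, with unlabeled public data, unrestricted private learners need a sample only about linear in $d$. Theorem 1 separates voting from such learners.

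Lemma 6 is a standard fingerprinting estimate (Bun et al., 2014; Dwork et al., 2015), written in the score form of Cai et al. (2023). Uniform angles come from Tardos (2003). Hiding a few contested coordinates among many easy ones is the padding idea of Peter et al. (2024). The dependence on $\sqrt{m_i}$ is familiar from user-level privacy (Levy et al., 2021; Ghazi et al., 2023).

Lemma 4 adapts the classical statistical-query argument for parities (Kearns, 1998; Blum et al., 1994) to functions of several examples, a setting studied by Feldman and Ghazi (2017). Parities are known to be hard under local privacy (Kasiviswanathan et al., 2011), and under pan-privacy and robust shuffle privacy (Cheu and Ullman, 2021). Asi et al. (2026) study lower bounds for selection through private aggregation. Our aggregator, by comparison, sees raw votes, applies any rule, and may consult the same teachers many times.

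The step specific to our argument is to fingerprint the exposure of a key, not the student's output. Small teachers may be very useful once a key is public. Stopping at exposure removes that contribution.

Theorem 1 does not cover overlapping teachers, secret subsampling, or analyses that exploit the stability of a teacher's training. It also excludes aggregators whose privacy relies on a persistent secret, such as the hidden threshold of Bassily et al. (2018). Its constants are large, and its $\delta$ is smaller than the values used in the original experiments. It makes no numerical claim about MNIST or SVHN.

## 6 Conclusions

For polynomial-size voting protocols, when the best classifier's error is at least comparable to the target excess error, the worst-case cost of privacy is a factor of at least $\sqrt d/\varepsilon$ in data, up to logarithms. When that error is a small constant fraction of the target, the original PATE already achieves this cost. A polynomial improvement must then use favorable structure in the task, or relax one of the conditions of the theorem.

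Two questions remain. Our construction needs label noise, so the optimal exponent of $d$ in the realizable case is undetermined. For general classes under unrestricted noise, a factor $1/\alpha$ separates our bounds.

## A Deferred proofs for the lower bound

**Proof of Lemma 2.** Fix $(S,\omega)$. Replace teacher $i$ by the following rule. On each transcript, it casts the vote whose answer law is farthest in $H$ from the answer law under the teacher's own vote. Since $\sqrt H$ is a metric, the two laws have $H\ge h_t/4$.

Let $Q$ be the resulting transcript law, and let $P_t,Q_t$ be the conditional laws of $o_t$. Then
$$\sum_o\sqrt{P_t(o)Q_t(o)}=1-\tfrac12H(P_t,Q_t)\le e^{-h_t/8}.$$
Iterating over the rounds gives
$$\mathbb E_P\Big[\sqrt{Q/P}\ e^{\sum_th_t/8}\Big]\le1 .$$

The event $F=\{P>2e^\varepsilon Q\}$ satisfies $P(F)\le P(F)/2+\delta_\varepsilon(S,\omega)$. Outside $F$ we have $\sqrt{Q/P}\ge1/3$. Markov's inequality gives
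$$P\Big[\sum_th_t>\rho\Big]\le2\delta_\varepsilon(S,\omega)+3e^{-\rho/8}.$$
Now average over $(S,\omega)$. ∎

**Proof of Lemma 3.** Every complex $x$ satisfies
$$|1+x|\le1+\mathrm{Re}\,x+\min(|x|^2/2,\ 2|x|).$$
The first alternative follows from $|1+x|\le(1+|1+x|^2)/2$, and the second from the triangle inequality. For real $b\ge-1$ we also have
$$\min(2b^2,4|b|)\le15\big(\sqrt{1+b}-1\big)^2 .$$
To see this, factor $b=(\sqrt{1+b}-1)(\sqrt{1+b}+1)$. Use $2b^2$ when $b\le2$ and $4b$ when $b\ge2$. In both cases the ratio is at most $8+4\sqrt3<15$.

Take $b=b_t(v_{i,t}(s,\pi_{t-1}))$. Under $\mathsf R$, given the past, $b$ has mean zero. Moreover, $(\sqrt{1+b}-1)^2$ has mean $H(A_{t,v},R_t)$ for the vote $v$ in question. This is at most $h_t$, since $H$ is convex in its second argument. So for $|z|=2$,
$$\mathbb E_{\mathsf R}\big[\,|1+zb|\ \big|\ \pi_{t-1}\big]\le e^{15h_t}.$$

The running product of the factors $|1+zb|e^{-15h_t}$ is therefore a supermartingale. Stopping it at $\nu$ gives $\mathbb E_{\mathsf R}|\Lambda_s(z)|\le e^{15\rho}$. By Cauchy's formula, $|\Lambda_{s,r}|$ is at most $2^{-r}$ times the average of $|\Lambda_s(z)|$ over $|z|=2$. ∎

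**Proof of Lemma 4.** Let $m=m_i$. Let $\mu_0$ be the law of the sample when $\theta_j=0$, which does not depend on $c_j$. For general $\theta_j$, the density with respect to $\mu_0$ is
$$\prod_l(1+\theta_j\xi_l)=1+\sum_{r=1}^m\theta_j^r\,e_{r,c_j},\qquad e_{r,c_j}=\sum_{|I|=r}\prod_{l\in I}\xi_l .$$

Under $\mu_0$, each $\xi_l$ has mean zero and second moment $p$. Its versions for two different keys are orthogonal. Hence the functions $e_{r,c_j}$, over all $r\ge1$ and all keys, are orthogonal with squared norms $\binom mrp^r$. Writing $G_{r,c_j}=\mathbb E_{\mu_0}[g\,e_{r,c_j}]$, Bessel's inequality gives
$$\sum_{c_j}\sum_{r=1}^m\frac{G_{r,c_j}^2}{\binom mrp^r}\le1 .$$

Since $\varphi_0\le2a$, $\theta_j\le a$ and $2r\le2^r$, we have $\Gamma(g,c_j)\le\sum_r(2a)^r|G_{r,c_j}|$. By Cauchy–Schwarz,
$$\sum_{c_j}\Gamma(g,c_j)^2\le\sum_r\binom mr(4a^2p)^r\le e^{4a^2pm}\le e^{w/3}\le2^{w/2}.$$
So at most $2^{3w/4}$ keys have $\Gamma>2^{-w/8}$. ∎

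**Proof of Lemma 5.** Let $\sigma$ be the first $t$ with $h_1+\dots+h_t>\rho$, or $T+1$ if there is none. Put
$$\nu=\min(\tau,\sigma)-1,\qquad\mathcal E'=\mathcal E_j\cap\{\tau\le\sigma\}.$$
The event $\mathcal E_j\setminus\mathcal E'$ implies $\sigma\le T$. By Lemma 2, (2) and Cauchy–Schwarz, its contribution to $\mathbb E[\mathbf 1_{\mathcal E_j}\psi_{ij}]$ is at most $\sqrt{5\delta pm_i}$ in absolute value.

Now fix $\omega$ and $S_{-i}$. Whether $\tau\le t$, and whether $\sigma\le t$, are both determined by $\pi_{t-1}$. So $\nu$ is a stopping time with $\sum_{t\le\nu}h_t\le\rho$.

The event $\mathcal E'$ is determined by $\pi_\nu$. If $\nu<T$, it holds exactly when $\tau=\nu+1$. If $\nu=T$, the whole transcript is known. Changing measure therefore gives
$$\mathbb E[\mathbf 1_{\mathcal E'}\psi_{ij}\mid\omega,S_{-i}]=\mathbb E_{\mathsf R}\Big[\mathbf 1_{\mathcal E'}\,\mathbb E_s\big[\Lambda_s(1)\,\psi_{ij}(s)\big]\Big],$$
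where $s\sim D_{c,\varphi}^{m_i}$ is independent of the process $\mathsf R$. We split $\Lambda_s(1)$ by degree.

By Lemma 3 and (2), the degrees above $k$ contribute at most $2^{-k}e^{15\rho}\sqrt{pm_i}$ in absolute value.

The remaining degrees form a combination of patterns:
$$\sum_{r\le k}\Lambda_{s,r}=\sum_{I\subseteq[\nu],\,|I|\le k}\ \sum_{u\in[L]^I}\Big(\prod_{t\in I}b_t(u_t)\Big)\,g_{I,u}(s).$$
The coefficients do not depend on $s$. Their absolute values sum to at most $\sum_{r\le k}(2TL)^r\le(2TL+1)^k$. Since $\nu<\tau$, none of these patterns detects $c_j$; the empty pattern is constant and detects nothing. Each therefore satisfies
$$\varphi_0\big|\mathbb E_s[g_{I,u}\psi_{ij}]\big|=\varphi_0\big|\partial_{\varphi_j}\mathbb E_s\,g_{I,u}\big|\le2^{-w/8}.$$
Adding the three contributions proves the lemma. ∎

**Proof of Lemma 6.** Let $S'$ be $S$ with $S_i$ resampled independently, and let $\pi'$ be a transcript produced from $(S',\omega)$. Define
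$$Z=\sum_{j\in J}\mathbf 1_{\mathcal E_j}(\pi_T)\,\psi_{ij}(S_i),\qquad Z'=\sum_{j\in J}\mathbf 1_{\mathcal E_j}(\pi')\,\psi_{ij}(S_i).$$
Since $\pi'$ is independent of $S_i$, (2) gives $\mathbb EZ'=0$ and $\mathbb EZ'^2\le Bpm_i$. The positive and negative parts of $Z'$ thus satisfy
$$\mathbb EZ'_+=\mathbb EZ'_-\le\tfrac12\sqrt{Bpm_i}.$$

Both $|Z|$ and $|Z'|$ are at most $Y=\sum_{j\in J}|\psi_{ij}(S_i)|$, and $\mathbb EY^2\le B^2pm_i$. Given $(S,S',\omega)$, each of the two runs arises from the other by a replacement. Integrating tail probabilities gives
$$\mathbb EZ_+\le e^\varepsilon\,\mathbb EZ'_++\mathbb E[Y\delta_\varepsilon(S,\omega)],\qquad\mathbb EZ'_-\le e^\varepsilon\,\mathbb EZ_-+\mathbb E[Y\delta_\varepsilon(S',\omega)].$$

Each error term is at most $B\sqrt{\delta pm_i}$, by Cauchy–Schwarz and $\delta_\varepsilon^2\le\delta_\varepsilon$. Hence
$$\mathbb EZ\le\sinh(\varepsilon)\sqrt{Bpm_i}+2B\sqrt{\delta pm_i},$$
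and $\sinh\varepsilon\le2\varepsilon$ for $\varepsilon\le1$. ∎

## B Deferred proofs for the protocols

In this appendix, $C$ denotes a sufficiently large absolute constant. We use three standard facts. The first two concern a class of VC dimension $d$; see Boucheron et al. (2005).

1. With $C(d\ln(1/\beta)+\ln(1/\zeta))/\beta$ examples, the following holds with probability $1-\zeta$ for every classifier in the class. Its true error is at most twice its empirical error plus $\beta$, and its empirical error is at most twice its true error plus $\beta$.
2. On $q$ examples, the expected uniform deviation of the empirical correlation from $\mathbb E[yf(x)]$ is $O(\sqrt{d/q})$. By the same chaining bound, $\mathbb E\sup_f|\frac1q\sum_tW_tf(x_t)|=O(\sqrt{d/q})$ for independent standard Gaussians $W_t$.
3. An adaptive composition of $b$ mechanisms, each $(\varepsilon_0,0)$-private, is $\big(\varepsilon_0\sqrt{2b\ln(1/\zeta)}+b\varepsilon_0(e^{\varepsilon_0}-1),\,\zeta\big)$-private (Dwork et al., 2010).

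**Proof of Proposition 7.** Put $\zeta=\min(\alpha,\delta)/10$. Suppose the queries are fixed in advance and at most $b\ge1$ of them are *contested*, meaning that their vote gap is below $K/3$. Add Laplace noise of scale $1/\gamma$ to the two vote counts, where
$$\gamma=\frac{\varepsilon}{C\sqrt{b\ln(1/\zeta)}},\qquad K=\Big\lceil\frac{C\ln(T/\zeta)}\gamma\Big\rceil=\tilde O(\sqrt b/\varepsilon).$$

With probability $1-\zeta$, all uncontested queries return their plurality label. The same is true after any replacement. Each contested query is $(2\gamma,0)$-private. Apply Fact 3 to the process that answers uncontested queries without noise. This gives $\delta_\varepsilon(S,\omega)\le(2+e^\varepsilon)\zeta\le5\zeta$.

It remains to bound $b$, and to show excess error at most $\alpha/2$ when uncontested queries return their plurality labels. It suffices to do both on an event of probability $1-\zeta$.

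(a) Let $\beta=\alpha/400$. Give each teacher $q=\tilde O(d/\beta)$ examples and query $T=q$ public points. Choose $q$ so that, with probability $1-\zeta$, Fact 1 holds for all the teachers' samples and for the public points with their unseen labels.

Each teacher then has true error at most $7\beta$ and mislabels at most $15\beta T$ public points. So at most $b=45\beta T=\tilde O(d)$ points are mislabeled by a third or more of the teachers. All other points are uncontested and receive their true labels.

The best classifier disagrees with at most $3\beta T$ true labels, and hence with at most $48\beta T$ released labels. The student does no worse on the released labels, so it disagrees with at most $93\beta T$ true labels. Its error is at most $187\beta<\alpha/2$.

(b) Give each teacher $\tilde O(w/(a^2p))=\tilde O(m^*)$ examples. Use a Chernoff bound for the block counts, Hoeffding's inequality for each key, and a union bound. With probability $1-\zeta$, every teacher recovers $c_j$ in every block with $\theta_j\ge a/10$.

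Query the $w$ standard basis vectors in each block. Their labels determine the student's keys. At most $b=Bw\le d^*$ queries are contested. The blocks with $\theta_j<a/10$ contribute at most $pBa/20\le0.4\alpha$ to the excess error. ∎

**Proof of Proposition 8.** Give each teacher $T=\lceil Cd/\alpha^2\rceil$ examples, and take $T$ public points $x_1,\dots,x_T$. Let $\Phi(f)=\mathbb E[yf(x)]$, and let $\Phi_i$ be its empirical version on $S_i$. Teacher $i$ votes the coordinates of a vector $v\in\{\pm1\}^T$ that minimizes
$$\sup_{f\in\mathcal C}\Big|\frac1T\sum_tv_tf(x_t)-\Phi_i(f)\Big| .$$
The unseen labels of the public points are one candidate for $v$. By Fact 2, each teacher's vector therefore represents $\Phi$ with expected uniform error $O(\sqrt{d/T})$. The same holds for the average $\bar v$ of these vectors.

The aggregator publishes $o_t=\bar v_t+\lambda W_t$, where $\lambda=C\sqrt{T\ln(1/\delta)}/(K\varepsilon)$. A replacement moves each $\bar v_t$ by at most $2/K$. Adaptive composition of Gaussian mechanisms then gives $(\varepsilon,\delta)$-privacy on every dataset.

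By Fact 2, the noise adds expected uniform error $O(\lambda\sqrt{d/T})$. This is at most $\alpha/2$ for a suitable $K=O(\sqrt{d\ln(1/\delta)}/(\alpha\varepsilon))$.

The student maximizes $\sum_to_tf(x_t)$ over $\mathcal C$. Since $\mathrm{err}(f)=(1-\Phi(f))/2$, its excess error is at most the total uniform error, whose expectation is at most $\alpha$. Finally, $n=KT$. ∎
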